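\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{cite}

\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}

\title{Hierarchy and number of links in persistent formations that tolerate the loss of agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study directed formations that remain persistent in $\R^d$, with no repair, after the loss of any $k$ agents. Every distance constraint is assumed to be unilateral. We prove that for $d=2,3$, for $k$ above an explicit (large) constant and for $n\geq k+14$, the smallest number of links in such a formation of $n$ agents is $kn-k^2/2+O(k)$. For large $n$, this is almost twice the number known to suffice for undirected formations. The proof rests on a structure theorem valid in every dimension $d\geq2$: if $k$ is large enough and some agent has fewer than $k+d$ constraints, then after the removal of $O(d^2)$ agents the formation is a hierarchy led by a fully connected group. For formations with the largest possible number of degrees of freedom, we obtain a characterization and the exact minimum for all $k$ and $d$. We also show that tolerating the loss of $k>\binom{d+1}{2}$ links requires an in-degree exponential in $k$. Finally, we show that a Henneberg step in the plane may need a linear number of edge reversals, which answers a question of Hendrickx, Fidan, Yu, Anderson and Blondel.
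\end{abstract}

\section{Introduction}\label{sec:intro}

A group of vehicles can keep its shape while moving if sufficiently many of the distances between them are held constant. When each of these distances is the responsibility of a single agent, the constraints form a directed graph, with an edge from the responsible agent to the agent that it observes. The graphs for which this arrangement works are called \emph{persistent} \cite{HADB,YHFAB}. Informally, an agent in $\R^d$ can always obey $d$ of its constraints, and the graph is persistent if the shape is preserved whichever constraints the agents choose to obey. The underlying undirected graph must then be rigid, but this is not enough. In particular, adding an edge never harms rigidity, whereas it can destroy persistence.

Hendrickx, Fidan, Yu, Anderson and Blondel \cite{source} showed how to build and reorganize all minimally persistent graphs in the plane by directed Henneberg operations. One of their operations reverses a path, and they asked whether a bounded number of edge reversals per step would do. They ended by calling for a study of formations that lose vertices or edges.

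For undirected formations, two responses to such losses are well understood. One can repair the formation by adding links between the neighbors of the lost agent \cite{EBM,FHA,SYA}. One can also provide enough links in advance for no repair to be needed \cite{SYA,YA}. The cost of the second approach was studied by Servatius \cite{Servatius} and by Kaszanitzky and Kir\'aly \cite{KK}, among others. By results of Jord\'an \cite{Jordan} for $d=2$ and of Jord\'an, Poston and Roach \cite{JPR} for $d=3$, when $k$ is large and $n$ is large compared to $k$, a graph on $n$ vertices can stay rigid after any $k$ losses with only $\lceil (k+d)n/2\rceil$ edges. The related recognition problems are treated in \cite{CXZ}. We know of no corresponding result for persistence.\\

In this paper, \emph{we determine what it costs for a directed formation to tolerate the loss of $k$ agents, and what structure this imposes on it}. The obvious design is an acyclic graph in which every agent observes $k+d$ earlier ones. We show that no formation having all the degrees of freedom of a rigid body does better, for any $k$ and $d$. Without this requirement, one can do better. Our main result is that the minimum number of links is
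\[
kn-\tfrac12k^2+O(k)\qquad\text{for } d\in\{2,3\},\ k\geq k_0(d),\ n\geq k+4d+2 .
\]
Unilateral constraints thus nearly double the cost of tolerating many losses. The constant $k_0(d)$ given by our proof is in the thousands, but a slightly weaker bound holds much earlier: in the plane, for $k\geq12$, all but $k+2$ agents need at least $k-9$ constraints. For $d\geq4$, $k\geq k_0(d)$ and $n\to\infty$, we place the minimum number of links per agent between $k-1$ and $k+d$.\\

Section \ref{sec:prelim} recalls the necessary facts about rigidity and persistence. It also gives a negative answer to the question of \cite{source} on edge reversals, which is one reason to look for formations that need no repair. In Section \ref{sec:hierarchy}, we prove that for $k>\binom{d+1}{2}+6d-4$, a tolerant formation in which some agent has fewer than $k+d$ constraints is hierarchical. The same section shows that losses of links are much harder to tolerate than losses of agents. Section \ref{sec:count} contains the construction and the lower bound that give the main result, and Section \ref{sec:conclusions} lists some open questions.

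\section{Rigidity, persistence and repair}\label{sec:prelim}

Throughout, $d\geq2$ is the dimension and $\ell=\binom{d+1}{2}$. As constraints are unilateral, our directed graphs have no loops and \emph{at most one edge between any two vertices}. We write $N(v)$ for the set of out-neighbors of $v$, and say that $v$ \emph{points to} them. A set of vertices is \emph{closed} if no edge leaves it, and is a \emph{tournament} if its vertices are pairwise adjacent. A \emph{source} of a tournament is a vertex that points to all the others.

\subsection{Rigid graphs}

Directions play no role in this subsection. The \emph{rank} of a graph is the rank of its rigidity matrix at generic positions in $\R^d$. For a graph on $n\geq d$ vertices it is at most $dn-\ell$, and we call the difference the \emph{flexibility}. The graph is \emph{rigid} if its flexibility is zero. Two vertices are \emph{linked} if they are adjacent or if joining them would not increase the rank. A \emph{block} is a set of pairwise linked vertices. We use the following standard facts \cite{TW,Whiteley}, of which the first two express the validity of vertex addition and edge splitting.
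\begin{itemize}
\item[(R1)] Adding a vertex with $t\leq d$ edges increases the rank by $t$, and does not change which pairs of old vertices are linked.
\item[(R2)] Adding a vertex with more than $d$ edges increases the rank by at least $d+1$, unless its neighbors already form a block.
\item[(R3)] A vertex linked to $d$ vertices of a block forms a block with it. At generic positions, every infinitesimal motion agrees on a block with an infinitesimal isometry of $\R^d$.
\end{itemize}

\subsection{Persistent graphs}

A \emph{selection} of a directed graph is a spanning subgraph in which every vertex $v$ keeps exactly $\min(d,|N(v)|)$ of its outgoing edges. The following criterion can serve as the definition of persistence.

\begin{prop}[\cite{HADB,YHFAB}]
A graph is persistent if and only if all its selections are rigid.
\end{prop}

A vertex $v$ has $\max(0,d-|N(v)|)$ \emph{degrees of freedom}, and we call it \emph{tight} if $|N(v)|\leq d$. For a set $X$ of vertices, let
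\[
F(X)=\sum_{v\in X}\max\bigl(0,\,d-|N(v)\cap X|\bigr)
\]
be the number of degrees of freedom of the subgraph induced by $X$. We call $X$ \emph{overbraced} if $|X|\geq d$ and $F(X)<\ell$, and \emph{autonomous} if $X\neq\varnothing$ and $F(X)=0$. Autonomous sets are overbraced. If a graph has no autonomous set, its vertices can be ordered so that each has at most $d-1$ out-neighbors after it: repeatedly remove a vertex with fewer than $d$ remaining out-neighbors.

The next lemma extends a familiar counting argument, used for instance in \cite{HADB,BJJ} and in \cite[Proposition 4]{source}.

\begin{lem}\label{lem:count}
Let $G=(V,E)$ be persistent, with $|V|>d$.
\begin{itemize}
\item[(a)] $F(V)\leq\ell$, and $F(X)\geq F(V)$ whenever $|X|\geq d$. No autonomous set is disjoint from an overbraced set.
\item[(b)] Every vertex has at least as many tight in-neighbors as degrees of freedom.
\item[(c)] If $G$ has a tight vertex and $F(V-w)\leq F(V)$ for all $w$, then $F(V)=\ell$ and the tight vertices form a closed tournament on $d+1$ vertices.
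\end{itemize}
\end{lem}
\begin{proof}
Let $X_1,\dots,X_t$ be disjoint sets of at least $d$ vertices. There is a selection with $d|X_i|-F(X_i)$ edges inside each $X_i$, and these edges have rank at most $d|X_i|-\ell$. The whole selection has $d|V|-F(V)$ edges and rank $d|V|-\ell$. Hence
\[
\sum_{i=1}^t\bigl(\ell-F(X_i)\bigr)\leq\ell-F(V),
\]
and (a) follows by taking $t=0,1,2$.

The difference $F(V-w)-F(V)$ is the number of tight in-neighbors of $w$ minus the number of degrees of freedom of $w$. It is nonnegative by (a), which gives (b). In (c), this difference vanishes for all $w$. The set $T$ of tight vertices is then closed, and each of its vertices is adjacent to exactly $d$ others in $T$. Thus $|T|\geq d+1$ and $F(V)=d|T|/2\geq\ell$. By (a), both inequalities are equalities.
\end{proof}

In particular, a persistent graph with a degree of freedom has no autonomous set, and one with $\ell$ degrees of freedom has no overbraced set.

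\begin{lem}\label{lem:tournament}
A tournament on $d+2$ vertices without a source is overbraced. A tournament with no overbraced subset can be ordered so that every vertex after the first $d+1$ points to all the earlier ones.
\end{lem}
\begin{proof}
In the first case all out-degrees are at most $d$, so $F=d(d+2)-\binom{d+2}{2}=\ell-1$. For the second statement, it suffices to find a source whenever there are at least $d+2$ vertices. If there is none, the initial strong component contains a directed triangle, from which every vertex can be reached. We can then extend this triangle one vertex at a time, each new vertex having an in-neighbor already chosen. This yields $d+2$ vertices without a source, a contradiction.
\end{proof}

\subsection{Repair by reverse Henneberg operations}

In the plane, a graph is \emph{minimally persistent} if it is rigid, has $2n-3$ edges and has no out-degree above $2$. Following \cite{source}, a \emph{generalized} vertex addition or edge splitting is an operation that acts in the usual way on the underlying graph and may also reverse edges. The inverse of such an operation is the natural repair after the loss of an agent of degree $2$ or $3$. It is observed in \cite[Remark 3]{source} that no known example needed more than one reversal.

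\begin{prop}\label{prop:reversals}
Let $d=2$ and $n=6h+12$ with $h\geq6$. There is a minimally persistent graph on $n$ vertices, with no vertex of degree $2$, in which every reverse generalized edge splitting that preserves minimal persistence reverses at least $n/12-2$ edges.
\end{prop}
\begin{proof}
Take vertices $x_1,\dots,x_h,p,q$. Let $x_i$ point to $x_{i-1}$ and $x_{i-2}$ when these exist, and add $(x_1,p)$, $(x_1,q)$, $(p,q)$ and $(p,x_h)$. This graph is minimally rigid by (R1). Take six copies, indexed by $g\in\mathbb Z_6$. Add the edges $(q^g,x_h^{g+1})$ and $(q^g,x_{h-1}^{g+1})$ for all $g$, and $(x_2^g,x_2^{g+3})$ for $g=0,1,2$. The resulting graph $G$ has $2n-3$ edges and no out-degree above $2$. The vertices $p^g$ have degree $3$ and all the others have degree $4$.

Copy $g$ forms a block together with $q^{g-1}$. Consider the six triangles $q^{g-1}q^gx_2^g$ together with the three edges $x_2^gx_2^{g+3}$. This graph is obtained from the hexagon $q^0\dots q^5$ with its long diagonals, which is the rigid graph $K_{3,3}$, by splitting each diagonal twice. It is therefore rigid, and so is $G$ by (R3).

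Now remove the vertex $p$ of some copy. The pairs $x_1q$ and $x_1x_h$ remain linked, so the new edge must join $q$ and $x_h$. Let $Y$ be the set of vertices that can be reached from its tail in $G-p$ along edges that are to be reversed. The reversals do not decrease the sum of the out-degrees in $Y$, and the new edge increases it. Hence $Y$ contains a vertex with a degree of freedom in $G-p$, which is $x_1$ or some $x_2^g$. Every directed path from $q$ or $x_h$ to such a vertex has at least $(h-2)/2=n/12-2$ edges.
\end{proof}

Generalized vertex additions and edge splittings with a bounded number of reversals can therefore not build all minimally persistent graphs from finitely many seeds. From now on we consider formations that need no repair. A graph $G$ is \emph{$k$-tolerant} if it has more than $k+d$ vertices and $G-S$ is persistent for every set $S$ of at most $k$ vertices. The graph $G-S$ is then $(k-|S|)$-tolerant.

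\section{The structure of tolerant formations}\label{sec:hierarchy}

We first characterize the tolerant graphs that have $\ell$ degrees of freedom. We then introduce a way of dividing a formation into parts that can ignore each other, and use it to reduce the general case to that one.

\subsection{Formations with all their degrees of freedom}

The graphs with $\ell$ degrees of freedom include the leader-follower formations of \cite{source}.

\begin{thm}\label{thm:full}
Let $k\geq1$, and let $G$ be a persistent graph with more than $k+d$ vertices and $\ell$ degrees of freedom. Then $G$ is $k$-tolerant if and only if its vertices of out-degree less than $k+d$ form a closed tournament on $k+d$ vertices.
\end{thm}
\begin{proof}
Suppose that $G$ is $k$-tolerant. By Lemma \ref{lem:count}(a), every graph $G-w$ has $\ell$ degrees of freedom. The case $k=1$ is thus Lemma \ref{lem:count}(c).

Let $k\geq2$ and $r=k+d-1$. By induction, in $G$ and in every $G-w$, the vertices of out-degree less than $r$ form a closed tournament on $r$ vertices. Let $Z$ be this tournament for $G$, and take $w\in Z$. The tournament for $G-w$ consists of $Z-w$ and one more vertex $y$. This vertex has out-degree $r$ in $G$ and points to $w$. Since $Z$ is closed, it also points to all of $Z-w$. Hence $N(y)=Z$, and $Z+y$ is a closed tournament. Suppose that a vertex $y'\notin Z+y$ has out-degree $r$, and take $w'\in N(y')$. In $G-w'$, the out-degree is less than $r$ at $y'$, on $Z-w'$, and also at $y$ if $w'\in Z$. These are $r+1$ vertices, a contradiction.

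Conversely, suppose that the condition holds. The selections of $G$ are rigid and have $d|V|-\ell$ edges, so every subgraph with out-degrees at most $d$ has independent edges. If $|S|\leq k$, the vertices with a degree of freedom in $G-S$ lie in the tournament. If there are $t$ of them, they have at most $dt-\binom t2\leq\ell$ degrees of freedom in all. Every selection of $G-S$ thus has at least $d|V\setminus S|-\ell$ independent edges, and is rigid.
\end{proof}

Start with a transitive tournament on $k+d$ vertices, and repeatedly add a vertex pointing to $k+d$ existing ones. By (R1) the result is persistent, and by Theorem \ref{thm:full} it is $k$-tolerant. This gives the following corollary.

\begin{cor}\label{cor:full}
For $k\geq1$ and $n>k+d$, the smallest number of edges of a $k$-tolerant graph with $n$ vertices and $\ell$ degrees of freedom is $(k+d)n-\binom{k+d+1}{2}$.
\end{cor}

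\subsection{Dividing a formation}

\begin{lem}\label{lem:insert}
Let $V$ be a finite ordered set. For each $v\in V$, let $I(v)$ be a set of earlier elements that is either empty or of size at least $d$. There is a second order $\prec$ on $V$ in which every $v$ with $I(v)\neq\varnothing$ is preceded by exactly $d$ elements of $I(v)$.
\end{lem}
\begin{proof}
Insert the elements one by one, in the first order. Place $v$ just after the $d$-th element of $I(v)$ in the order built so far, or anywhere if $I(v)=\varnothing$.
\end{proof}

If we cut $\prec$ at any point, each $v$ with $I(v)\neq\varnothing$ in the first part has at least $d$ elements of $I(v)$ in that part, and each $v$ in the second part loses at most $d$ of them. The freedom to choose the cut gives the next lemma, which is needed in Section \ref{sec:count}.

\begin{lem}\label{lem:lanes}
Let the vertices of a graph be ordered, and let $L$ be an initial segment in which each vertex points to all the earlier ones. Let $X$ be a set of vertices outside $L$, and suppose that every vertex outside $L$ has at least $d|X|$ earlier out-neighbors. Then there are disjoint sets $P_x\ni x$, for $x\in X$, such that $P_x$ consists of $d$ vertices of $L$, called its roots, and of vertices having at least $d$ out-neighbors in $P_x$.
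\end{lem}
\begin{proof}
We use induction on $|X|$. If $X\neq\varnothing$, then $|L|\geq d$. Apply Lemma \ref{lem:insert} with $I(v)=\varnothing$ for the first $d$ vertices, and with $I(v)$ the set of earlier out-neighbors for the others. Each of the latter has $d$ predecessors for $\prec$, so the same $d$ vertices come first in both orders. Let $P$ be the shortest initial segment of $\prec$ that meets $X$. It contains exactly one $x\in X$, and we set $P_x=P$. Every vertex outside $P$ has at most $d$ earlier out-neighbors in $P$, so the induction hypothesis applies after the removal of $P$.
\end{proof}

\subsection{Tolerance forces a hierarchy}

Let $s=\ell+6d-4$, so that $s=11$ in the plane and $s=20$ in space.

\begin{thm}\label{thm:hierarchy}
Let $k>s$, and let $G$ be a $k$-tolerant graph having a vertex of out-degree less than $k+d$. There is a set $S_0$ of at most $s$ vertices such that $G-S_0$ has $\ell$ degrees of freedom. Moreover, with $r=k+d-|S_0|$, the following hold in $G-S_0$:
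\begin{itemize}
\item[(a)] there is a closed tournament $Z$ on $r$ vertices;
\item[(b)] every vertex outside $Z$ has out-degree at least $r$;
\item[(c)] the vertices can be ordered so that each has at most $d-1$ out-neighbors after it.
\end{itemize}
\end{thm}
\begin{proof}
Let $\delta$ be the minimum out-degree and $t=\max(0,\delta-d+1)\leq k$. Let $S$ consist of $t$ out-neighbors of a vertex of out-degree $\delta$. Then $G-S$ is persistent and has a degree of freedom. We claim that $t\leq6d-3$.

Suppose that $t\geq6d-2$. Since $G-S$ has no autonomous set, we can order $V\setminus S$ so that each vertex has at most $d-1$ later out-neighbors in $V\setminus S$. Put $S$ at the end. Call a vertex \emph{free} if it has at least $\lceil t/2\rceil+d$ out-neighbors in $S$, and in that case set $I(v)=\varnothing$. For any other vertex, let $I(v)$ be the set of its earlier out-neighbors outside $S$. Then
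\[
|I(v)|\geq\delta-(\lceil t/2\rceil+d-1)-(d-1)=\lfloor t/2\rfloor-d+1\geq2d .
\]
Cut the order $\prec$ of Lemma \ref{lem:insert} so that the first part contains $\lfloor t/2\rfloor$ vertices of $S$. A free vertex has at least $d$ out-neighbors in each part. Any other vertex has $d$ out-neighbors before it and $d$ after it for $\prec$, hence at least $d$ in its own part. Both parts are therefore autonomous, contradicting Lemma \ref{lem:count}(a).

Starting from $G-S$, as long as there are fewer than $\ell$ degrees of freedom, Lemma \ref{lem:count}(c) provides a vertex whose removal increases their number. We reach $\ell$ after at most $\ell-1$ such removals. This defines $S_0$, with $|S_0|\leq s<k$. Statements (a) and (b) follow from Theorem \ref{thm:full}, and (c) holds because $G-S_0$ has no autonomous set.
\end{proof}

In terms of agents, once $S_0$ is set aside, there is a leading group whose members are all connected to each other and observe nobody else. In the order of (c), every agent observes predecessors only, with at most $d-1$ exceptions.

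\begin{cor}\label{cor:rough}
If $k>s$, all but at most $k+d$ vertices of a $k$-tolerant graph have out-degree at least $k+d-s$.
\end{cor}

\subsection{Large out-degrees and the loss of links}

Theorem \ref{thm:hierarchy} leaves out the graphs in which all out-degrees are large. A standard use of the local lemma, familiar from the problem of splitting digraphs \cite{Alon}, shows that these must have very large in-degrees.

\begin{prop}\label{prop:lll}
If all out-degrees of a persistent graph are at least $r\geq d$, then some in-degree exceeds $2^r/(6r^{d+1})$.
\end{prop}
\begin{proof}
Let $\Delta$ be the largest in-degree. Choose $r$ out-neighbors of each vertex, and color the vertices independently and uniformly with two colors. The event that some color appears fewer than $d$ times on the chosen out-neighbors of $v$ has probability at most $2r^d2^{-r}$. It shares variables with at most $r\Delta-1$ of the other such events. If $\Delta\leq2^r/(6r^{d+1})$, the Lov\'asz local lemma \cite{AS} gives a coloring in which none occurs. Both color classes are then autonomous, contradicting Lemma \ref{lem:count}(a).
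\end{proof}

A formation that tolerates the loss of many links has to be of this exceptional kind.

\begin{thm}\label{thm:links}
Let $k>\ell$. A persistent graph with more than $d$ vertices remains persistent after the removal of any set of at most $k$ edges if and only if all its out-degrees are at least $k+d$. In that case some in-degree exceeds $2^{k+d}/(6(k+d)^{d+1})$.
\end{thm}
\begin{proof}
If all out-degrees are at least $k+d$, every selection of the reduced graph is a selection of the original one. Conversely, suppose that the graph tolerates such removals and that $|N(u)|<k+d$. Removing at most $k$ outgoing edges gives $u$ a degree of freedom. By Lemma \ref{lem:count}(b), the original graph then has a tight vertex $v\neq u$. If we instead remove all edges leaving $v$, the same lemma gives $d$ further tight vertices. For these $d+1$ vertices, the number of degrees of freedom plus the number of outgoing edges is $2\ell$. Removing at most $\ell+1$ of these edges therefore produces more than $\ell$ degrees of freedom, a contradiction. The last statement is Proposition \ref{prop:lll}.
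\end{proof}

\section{The number of links of a tolerant formation}\label{sec:count}

We now show that in two and three dimensions, $d$ of the $k+d$ constraints per agent in Corollary \ref{cor:full} can be saved, and that for large $k$ no more can.

\subsection{A construction with $k$ constraints per agent}

Let $d\in\{2,3\}$, $k\geq2d-1$ and $n\geq k+4d+2$. We define a graph $G_{n,k}$ on the vertices $1,\dots,n$. For $h<i$, it has a \emph{regular} edge $(i,h)$ if $i-h\leq k$, if $h$ and $i$ are both among the first $k+2d+1$ vertices, or if they are both among the last $k+2d+1$. It also has an edge from each of the first $d$ vertices, called \emph{front} vertices, to each of the last $d$, called \emph{rear} vertices. The number of edges is $kn-\binom{k+1}{2}+5d^2+2d$.

The regular out-neighbors of $i$ form an interval ending at $i-1$, which we call its \emph{window}. The left end of the window is nondecreasing in $i$, and it exceeds $2d+1$ when $i>k+2d+1$. In particular, no regular edge joins a rear vertex to a front vertex.

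\begin{prop}\label{prop:construction}
For $d\in\{2,3\}$, $k\geq2d-1$ and $n\geq k+4d+2$, the graph $G_{n,k}$ is $k$-tolerant.
\end{prop}
\begin{proof}
Remove at most $k$ vertices, of which $\alpha$ are front and $\beta$ are rear vertices, and let $H$ be a selection of what remains. Blocks and linked pairs refer to $H$ unless stated otherwise. Let $Y$ be the set of the first $d$ survivors, none of which is a rear vertex. Call the $i$-th survivor \emph{deficient} if its window contains fewer than $\min(i-1,d)$ survivors.

\medskip\noindent\emph{Step 1.} We show that $Y$ is a block in each of two cases:
\begin{itemize}
\item[(i)] no vertex is deficient;
\item[(ii)] $d=3$, $\alpha+\beta\in\{1,2\}$, and there is a single deficient vertex, which lies outside $Y$, is not a rear vertex and has two out-neighbors.
\end{itemize}
Put $\varepsilon=0$ in case (i) and $\varepsilon=1$ in case (ii). The set $Y$ is a tournament of $G_{n,k}$, and only its edges between front vertices can be missing from $H$. Let $w$ be the number of missing ones. The surviving front vertices have out-degrees $d-\beta,d-\beta+1,\dots$, so together they discard $t=\binom{\gamma}{2}$ edges, where $\gamma=\max(0,d-\alpha-\beta)$. In both cases $t+\varepsilon\leq\gamma\leq d-\beta$. Hence at least $d-\beta-(t-w)\geq w+\varepsilon$ rear vertices are adjacent in $H$ to all the surviving front vertices.

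Suppose that two front vertices are not linked. Build $H$ from its restriction to $Y$, which has flexibility $w$, by adding the other survivors in increasing order. The deficient vertex, if any, raises the flexibility by one, and no other vertex raises it. By (R2), each of the $w+\varepsilon$ rear vertices above lowers it. So $H$ is rigid, a contradiction.

In case (i), it now follows from (R3) that $H$ is rigid. We may thus assume that some vertex is deficient.

\medskip\noindent\emph{Step 2.} Let $u$ be the first deficient vertex, and $c\leq d-1$ the number of survivors in its window. Then $u>k+2d+1$, and its window has between $k$ and $k+d-1$ vertices, so that $u\leq n-d-1$. At most $c$ vertices are lost outside this window. In particular $\alpha+\beta\leq c$, and $Y$ lies before the window. Let $P$ be the set of survivors before $u$, and $Q$ the set of the others.

Since $k\geq2d-1$, the $i$-th vertex of $Q$ has in its window the $\min(i-1,d)$ preceding vertices of $Q$. The last deficient vertex $v$ is therefore among the first $d$ vertices of $Q$. Like $u$, it precedes the rear vertices, at least one of which survives. Let $C$ be the set of survivors in the window of $v$. The next survivor has at least $d$ out-neighbors, all in $C+v$, so $|C|=d-1$. We claim that $C+v$ is a block.

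As $v$ keeps all its edges, this is clear for $d=2$. Let $d=3$ and $C=\{y,y'\}$ with $y<y'$. The edge $(y',y)$ exists, and we may assume that $H$ discards it. The first two vertices of $Q$ have at most three out-neighbors and discard nothing, so $v=u$. If $\alpha+\beta\geq1$, case (ii) of Step 1 and (R3) show that $P$ is a block, and $y$ and $y'$ are linked.

If $\alpha=\beta=0$, let $H'$ be $H$ without the edges leaving $y$ and $y'$. It is obtained from the path $y,u,y'$ by adding vertices of degree $3$, first the rest of $Q$ and then the rest of $P$, each in increasing order. So $H'$ has flexibility one. Unless $H$ is rigid, the ends of each removed edge are thus linked in $H'$. Let $q$ be the first vertex of $P\setminus C$ that is linked to $y$ in $H'$. By (R1) and (R2), the three out-neighbors of $q$ in $H'$ form a block of $H'$ with $y$. By the choice of $q$, they are the three rear vertices. In the same way the rear vertices form a block with $y'$. By (R3), $y$ and $y'$ are linked, which proves the claim.

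\medskip\noindent\emph{Step 3.} By (R3), the block $C+v$ extends to all later survivors, so $Q$ is a block. Each surviving front vertex keeps its edges to all, or to $d$, of the surviving rear vertices and earlier front vertices. The surviving front and rear vertices therefore form a block. It follows that $Y$ is a block, and then that $P$ is one.

Consider an infinitesimal motion at generic positions $p$. We may assume that it vanishes on $P$ and is given on $Q$ by an infinitesimal isometry $M$. Each linked pair $z\in P$, $x\in Q$ gives an equation
\[
\langle M(p_x),p_x-p_z\rangle=0 ,
\]
which is unchanged if $p_x$ and $p_z$ are exchanged. To prove that this linear system forces $M=0$ at generic positions, it suffices to prove it for one choice of positions. It does force $M=0$ when the pairs cover all edges of a simplex $e_0,\dots,e_d$, since $M(e_i)$ is then orthogonal to $d$ independent vectors for every $i$.

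Place the surviving front vertices at $e_0,\dots,e_{d-1-\alpha}$ and the surviving rear vertices at $e_{1+\beta},\dots,e_d$. If $\alpha+\beta=0$, all edges of the simplex are covered. If $\alpha+\beta=1$, one edge is left. As $c\geq1$, we cover it by an edge leaving $u$. If $\alpha+\beta=2$, a triangle or two disjoint edges are left. In this case $d=3$ and $c=2$, the window of $u$ has exactly $k$ vertices, and $u+1$ survives. If $y<y'$ are the out-neighbors of $u$, then $H$ contains the path $y,u,y',u+1$. Its three edges join $P$ to $Q$ and involve no front or rear vertex, so we can place it to cover what is left. In all cases $M=0$, and $H$ is rigid.
\end{proof}

\subsection{Few agents can have fewer constraints}

In this subsection $d\geq2$ is arbitrary. Let $j=1$ if $d\leq3$ and $j=2$ otherwise, and define
\[
m=\ell+j(d+1),\qquad D=md+s+2d,\qquad a=s+d+1+(2D+2)D,
\]
\[
k_0(d)=a+dD+(\ell+1)s .
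\]
Thus $k_0(2)=1624$, $k_0(3)=6716$ and $k_0(d)=O(d^6)$. We have not tried to make these values small.

Fix $k\geq k_0(d)$ and a $k$-tolerant graph $G$ with a vertex of out-degree less than $k+d$. Let $S_0$ and $Z$ be given by Theorem \ref{thm:hierarchy}. The vertices outside $S_0\cup Z$ are called \emph{ordinary}, and have out-degree at least $k+d-s>a+D$. A \emph{candidate} is an ordinary vertex of out-degree at most $k-j$ all of whose in-neighbors have out-degree at least $k+d-s$. We shall show that there are only $O_d(k)$ candidates.

\begin{lem}\label{lem:cut}
If $u$ is a candidate, then $G-N(u)$ has $\ell$ degrees of freedom.
\end{lem}
\begin{proof}
Let $H=G-N(u)$, and let $T$ be the set of tight in-neighbors of $u$ in $H$. Each has a degree of freedom in the persistent graph $H-u$, so $|T|\leq\ell$. Each has at least $k-s$ out-neighbors in $N(u)$, and thus misses fewer than $s$ vertices of $N(u)$. As $|N(u)|\geq k+d-s\geq\ell s+d$, some $d-1$ vertices of $N(u)$ are out-neighbors of all of $T$.

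For $1\leq t\leq d$, restore $d-t$ of these vertices to $H$. The graph obtained is persistent, and $u$ has $t$ degrees of freedom in it. By Lemma \ref{lem:count}(b), $u$ has at least $t$ tight in-neighbors there. They are not in $N(u)$, so they belong to $T$ and have out-degree at most $t$ in $H$. Since this holds for every $t$, the vertices of $T$ have at least $\sum_{t=1}^d(d-t)=\ell-d$ degrees of freedom in $H$. The vertex $u$ has $d$ more.
\end{proof}

The graph $G-N(u)$ is $j$-tolerant. By Theorem \ref{thm:full}, its vertices of out-degree less than $d+j$ form a tournament $Z_u$ on $d+j$ vertices, which contains $u$.

Let $U$ consist of the vertices of out-degree at most $a+D$ in $G$, together with their out-neighbors. The former lie in $S_0\cup Z$, and $Z$ is a tournament, so there are at most $s+2(a+D)+1$ of them. Hence $|U|$ is bounded in terms of $d$. We say that two candidates $u$ and $u'$ are \emph{separated} if
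\[
N(u)\cap U=N(u')\cap U,\qquad Z_u\cap\bigl(N(u')\cup Z_{u'}\bigr)=Z_{u'}\cap\bigl(N(u)\cup Z_u\bigr)=\varnothing .
\]

\begin{lem}\label{lem:pair}
If no two candidates are separated, there are $O_d(k)$ candidates.
\end{lem}
\begin{proof}
Fix a vertex $v$, and let $Y$ be the set of candidates $u\neq v$ with $v\in Z_u$. For each of them, $v$ points to $u$ and has at most $d+1$ out-neighbors outside $N(u)$. So every $u\in Y$ points to at least $|Y|-d-1$ vertices of $Y$, which forces $|Y|\leq2d+1$. Thus $v$ lies in at most $2d+2$ sets $Z_u$.

Since $|N(u')\cup Z_{u'}|\leq k+d$, this set meets $Z_u$ for at most $(2d+2)(k+d)$ candidates $u$. Among more than $2(2d+2)(k+d)+1$ candidates with the same set $N(u)\cap U$, two are therefore separated. There are at most $2^{|U|}$ such sets.
\end{proof}

The central step is to rule out separated candidates. They would force every agent at the top of the hierarchy to have spare constraints, and these spare constraints allow the formation to be divided.

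\begin{prop}\label{prop:nopair}
No two candidates are separated.
\end{prop}
\begin{proof}
Suppose that $u$ and $u'$ are separated, and put $A=N(u)\cap N(u')$. A vertex outside $A$ lies outside $N(u)\cup Z_u$ or outside $N(u')\cup Z_{u'}$. Moreover, $U\setminus A$ is disjoint from $N(u)$. By the definition of $Z_u$ and by Lemma \ref{lem:cut}, we obtain:
\begin{itemize}
\item[(P1)] every vertex outside $A$ has at least $d+j$ out-neighbors outside $A$;
\item[(P2)] $U\setminus A$ has no overbraced subset.
\end{itemize}

\noindent\emph{Step 1: removal of a few vertices of $A$.} We first observe that after the removal of at most $a$ vertices from $G$, any $d$ vertices of out-degree at most $D$ form a tournament. Indeed, by removing at most $dD$ further vertices we make them a closed set of a persistent graph. They then have at most $\ell$ degrees of freedom, and so span at least $d^2-\ell=\binom d2$ edges.

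Order $Z$ as in Lemma \ref{lem:tournament}, and let $Z_0$ consist of its first $d+1$ vertices. Remove $A\cap(S_0\cup Z_0)$ from $G$. Then, as long as some vertex outside $A$ has at most $D$ remaining out-neighbors and one of these is in $A$, remove all its out-neighbors in $A$. Each vertex is treated at most once. If $2D+2$ vertices were treated, they would at that point form a tournament with out-degrees at most $D$, which is impossible. So at most $a$ vertices are removed.

Let $G'$ be the resulting graph, and $L$ the set of its vertices of out-degree at most $D$. Then $L\subseteq S_0\cup Z$, and $U$ contains $L$ and its out-neighbors. No edge of $G'$ goes from $L\setminus A$ to $A$.

Every out-degree in $G'$ is at least $d+j$. Otherwise we could create a degree of freedom by removing at most $j$ more vertices, while by (P1) the remaining vertices outside $A$ would form an autonomous set.

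\medskip\noindent\emph{Step 2: an order on $G'$.} Take the order of Theorem \ref{thm:hierarchy}(c), put $S_0$ at the end, restrict to $G'$ and move $L$ to the beginning. Every vertex outside $L$ then has at least
\[
D+1-(s+d-1)=md+d+2
\]
earlier out-neighbors. Since $u\notin L$, such vertices exist, and the first one shows that $|L|>d+1$. By the observation in Step 1, $L$ is a tournament.

We reorder $L$ as follows. First comes $L\setminus A$, in the order given by (P2) and Lemma \ref{lem:tournament}. Then comes $L\cap A\subseteq Z\setminus Z_0$, in the order of $Z$. Let $B$ be the set of the first $d+1$ vertices. Every vertex of $L\setminus B$, and every vertex of $L\cap A$, points to all the earlier vertices. In particular, all edges of $G'$ leaving $B$ end outside $L$.

\medskip\noindent\emph{Step 3: a spare edge.} At each vertex of $B$, mark exactly $d+j$ outgoing edges of $G'$, including all those inside $B$. The number of marked edges leaving $B$ is $(d+1)(d+j)-\ell=m$. Let $X$ be the set of their heads. We claim that there is a marked edge $(z,x)$ with $x\in X$ such that each vertex of $B-z$ has at least $d$ marked edges ending outside $\{z,x\}$.

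For $j=2$, any marked edge leaving $B$ will do. Let $j=1$, and suppose that the claim fails. For $x\in X$, let $B_x$ be the set of tails of the marked edges ending at $x$. Each $z\in B_x$ then has an in-neighbor in $B_x$. So $B_x$ has no source, and $3\leq|B_x|\leq d+1$. These sizes add up to $6$ if $d=2$ and to $10$ if $d=3$. In both cases $B_x=B$ for some $x$. As $B$ has no source, its last vertex is not in $A$. Hence $B\subseteq L\setminus A$, and consequently $x\notin A$. Now $B+x$ is a tournament on $d+2$ vertices of $U\setminus A$ without a source. By Lemma \ref{lem:tournament}, this contradicts (P2).

\medskip\noindent\emph{Step 4: division.} Lemma \ref{lem:lanes} applies to $G'-B$, with the initial segment $L\setminus B$ and the set $X$. With the sets $P_y$ that it provides, define
\[
X_1=(B-z)\cup\bigcup_{y\in X-x}P_y,\qquad X_2=P_x+z .
\]
These two sets are disjoint. The set $X_1$ is autonomous: the vertices of $B-z$ have $d$ out-neighbors in it by Step 3, the roots point to the $d$ vertices of $B-z$, and every other vertex has $d$ out-neighbors in its own set $P_y$. In $X_2$, only $z$ and the $d$ roots can have degrees of freedom. They form a tournament with $\ell$ degrees of freedom in which all roots point to $z$, and the edge $(z,x)$ takes one away. So $X_2$ is overbraced. This contradicts Lemma \ref{lem:count}(a).
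\end{proof}

\subsection{The minimum number of links}

Let $e_d(n,k)$ be the smallest number of edges of a $k$-tolerant graph on $n$ vertices in dimension $d$. The two previous subsections combine to give our main result.

\begin{thm}\label{thm:main}
For every $d\geq2$ there is a constant $C_d$ such that the following hold for $k\geq k_0(d)$ and $n\geq k+4d+2$. If $d\in\{2,3\}$, then
\[
kn-\binom{k+1}{2}-C_dk\;\leq\; e_d(n,k)\;\leq\; kn-\binom{k+1}{2}+5d^2+2d .
\]
If $d\geq4$, then
\[
(k-1)n-\binom{k}{2}-C_dk\;\leq\; e_d(n,k)\;\leq\;(k+d)n-\binom{k+d+1}{2}.
\]
\end{thm}
\begin{proof}
The upper bounds are Proposition \ref{prop:construction} and Corollary \ref{cor:full}. For the lower bounds, let $G=(V,E)$ be $k$-tolerant and put $k'=k-j+1$. If all out-degrees are at least $k+d$, there is nothing to prove. Otherwise we use the notation of the previous subsection.

An ordinary vertex of out-degree less than $k'$ is either a candidate or has an in-neighbor of out-degree less than $k+d-s$. Such an in-neighbor is not ordinary, and it is not in $Z$, which is closed in $G-S_0$. It thus lies in $S_0$, and the second case accounts for at most $sk$ vertices. By Lemma \ref{lem:pair} and Proposition \ref{prop:nopair}, the first case accounts for $O_d(k)$ vertices. The out-degree of each of these vertices falls short of $k'$ by at most $s$. Hence
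\[
|E|\geq\binom{|Z|}{2}+k'(n-|Z|-s)-O_d(k)\geq k'n-\binom{k'+1}{2}-O_d(k),
\]
where we used that $k't-\binom t2\leq\binom{k'+1}{2}$ for every integer $t\geq0$.
\end{proof}

\begin{rem}
In three dimensions one often asks for structural persistence, which is persistence with at most one vertex of out-degree zero \cite{YHFAB}. Theorem \ref{thm:main} holds for this notion as well. Indeed, after at most $k$ losses in $G_{n,k}$, only the first survivor and the first deficient vertex can have out-degree zero. If the latter does, no front or rear vertex is lost, and the former does not.
\end{rem}

\section{Conclusions and future work}\label{sec:conclusions}

We have compared three ways of protecting a large formation against the loss of $k$ agents. In two and three dimensions and for large $k$, the number of links needed per agent is $(k+d)/2$ if the constraints are undirected, $k$ if they are unilateral, and $k+d$ if the formation must in addition have all the degrees of freedom of a rigid body. The first value was known, and the other two are Theorem \ref{thm:main} and Corollary \ref{cor:full}. For $k>s$, every tolerant formation with fewer than $k+d$ links per agent has the hierarchical structure of Theorem \ref{thm:hierarchy}.\\

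Two gaps remain in Theorem \ref{thm:main}. Our construction works from $k=2d-1$ on, but below $k_0(d)$ our only general lower bound is Corollary \ref{cor:rough}. It would be useful to find the true threshold, and the minimum for the small values of $k$ that matter most in applications. In addition, both Step 1 of Proposition \ref{prop:construction} and Step 3 of Proposition \ref{prop:nopair} use $d\leq3$, and we do not know whether $k$ links per agent is still the right value in higher dimensions.\\

Finally, we do not know whether persistent graphs can have arbitrarily large minimum out-degree. Stiebitz \cite{Stiebitz} and Alon \cite{Alon} asked whether every directed graph of sufficiently large minimum out-degree can be divided into two parts of prescribed minimum out-degrees. A positive answer would make the degree hypothesis of Theorem \ref{thm:hierarchy} unnecessary for large $k$. By Theorem \ref{thm:links}, it would also imply that every persistent formation with more than $d$ agents can be broken by removing a number of links that depends only on the dimension.

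\end{document}
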